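# Localization Squares the Rate: From Value to Leaders

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much is lost by localizing an online learning problem around its empirical minimizers, as proposed by Rakhlin, Shamir and Sridharan. We study bounded games whose losses span a space of finite dimension $d$, with no assumption of curvature.

With blocks of one round, localization is an analysis of Follow the Leader. We prove that the regret of this algorithm in $T$ rounds is $O(d\log T)\,(1+\mathcal V_{T^2})$, where $\mathcal V_n$ is the minimax value for $n$ rounds. When Nature's set is convex, we determine this regret up to a factor polynomial in $d$ and $\log T$. It is sublinear if and only if $\mathcal V_T=o(\sqrt T)$. If the value has growth exponent $\alpha$ and the regret of the leader has exponent $\phi$, then $\alpha/(1-\alpha)\le\phi\le2\alpha$, and every such pair occurs.

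Longer blocks do not remove the loss. In every such game with value $T^{\alpha+o(1)}$, $0<\alpha<1/2$, the local sequential Rademacher bound is at least $T^{\min\{2\alpha,1/2\}-o(1)}$, whichever block lengths are fixed. Choosing the blocks adaptively recovers the minimax exponent in some games and gains nothing in others.

## 1 Introduction

Many online learning problems admit regret smaller than $\sqrt T$, which the global sequential Rademacher complexity cannot detect. Rakhlin, Shamir and Sridharan [12] proposed a remedy that needs no assumption on the loss, in analogy with local Rademacher averages [3]. One cuts time into blocks. In each block one keeps only the decisions that can still minimize the cumulative loss at its end. The sum of the sequential complexities of these small classes bounds the minimax value. For strongly convex losses, blocks of length one give the optimal rate $\log T$.

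We ask what rate this procedure yields in a general game. The question has two parts. With blocks of length one, the procedure bounds the regret of Follow the Leader (FTL), so we first ask how that regret compares with the value. We then ask what longer blocks add.

Fast rates for FTL are known under curvature assumptions. These include curvature of the losses [4, 7], strong convexity of the decision set [6, 8, 11], and $q$-uniform convexity of the decision set, for which Kerdreux, d'Aspremont and Pokutta [9] prove regret $O(T^{(q-2)/(q-1)})$. Rates between $\log T$ and $\sqrt T$ also appear in [14]. For stochastic data on uniformly convex sets, Tsuchiya and Ito [15] obtain half the exponent of [9] by a different algorithm. Banerjee, Bhatt and Yu [2] compete with the smaller of the FTL regret and a worst-case bound. For proper losses on finitely many outcomes, a perturbed leader is nearly minimax optimal [16]. We know of no earlier result that bounds the regret of the unperturbed leader by the value in general, or that examines the tightness of the localized bound.

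The factor of two between the exponents in [9] and [15] turns out to be the extreme case of a general law. In every game of finite dimension, $T$ rounds of FTL cost little more than $T^2$ rounds of optimal play. Hence, if any algorithm has polylogarithmic regret, so does FTL. If any algorithm has regret $o(\sqrt T)$, then FTL has regret $o(T)$. In the other direction, when Nature's set is convex, neither FTL nor localization with fixed blocks attains a polynomial rate strictly between $\log T$ and $\sqrt T$.

Section 2 defines the objects and three quantities that govern them. Section 3 treats FTL, and Section 4 finds all possible pairs of rates. Section 5 treats blocks of arbitrary length. Proofs are in the Appendix.

**Notation:** We write $x_{1:t}$ for $x_1,\dots,x_t$, and $y_\pm=\max\{\pm y,0\}$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, except in the examples, where they may depend on the exponents defining the game. All distributions have finite support.

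## 2 Value, Leaders and the Localized Bound

In round $t$ the learner picks $f_t\in\mathcal F$, possibly at random, while Nature picks $x_t\in\mathcal X$. The loss is $\ell:\mathcal F\times\mathcal X\to[-1,1]$, and regret is $\sum_t\ell(f_t,x_t)-\inf_f\sum_t\ell(f,x_t)$.

We identify $x$ with the function $\ell(\cdot,x)$, so that outcomes can be added and scaled. The *rank* $d$ of the game is the dimension of their span. It is finite for online linear optimization over arbitrary bounded subsets of $\mathbb R^d$, for polynomial losses of bounded degree, and for any loss with finitely many outcomes. When we say that $\mathcal X$ is convex, we mean that it is a convex set of functions. No convexity in $f$ is ever assumed.

We assume that every nonnegative combination $L$ of outcomes attains its minimum $H(L)$ on $\mathcal F$, and we call any minimizer a *leader* of $L$. Put $L_t=x_1+\dots+x_t$. The minimax expected regret satisfies [1]

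$$\mathcal V_T=\sup\ \mathbb E\Big[\sum_{t=1}^T H(\mathbb E_{t-1}x_t)-H(L_T)\Big],\tag{1}$$

where the supremum is over random sequences $x_{1:T}$. The inequality "$\ge$" holds in every game. Equality holds in finite rank, because the game is then uniformly approximated by finite games. The right side is nondecreasing in $T$: append a round drawn from the empirical distribution of the past, and use concavity of $H$.

FTL plays a leader of $L_{t-1}$. We write $\mathrm{FTL}_T$ for its worst-case regret. All our upper and lower bounds hold for every rule for breaking ties.

Following [12], let $\mathcal F^k(x_{1:t})$ be the set of all leaders of $L_{t+k}$, over all continuations of $x_{1:t}$. For $\mathcal G\subseteq\mathcal F$ let

$$\mathfrak R_k(\mathcal G)=2\sup_{\mathbf x}\mathbb E_\epsilon\sup_{f\in\mathcal G}\sum_{s=1}^k\epsilon_s\,\ell(f,\mathbf x_s(\epsilon_{1:s-1})),$$

where $\mathbf x$ ranges over $\mathcal X$-valued trees and the $\epsilon_s$ are independent random signs. Corollary 6 of [12] bounds $\mathcal V_T$ by a sum of such complexities over supersets of the classes $\mathcal F^k$. The best bound it can give is

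$$\mathrm{Loc}_T=\min_{k_1+\dots+k_r=T}\ \sup_{x_{1:T}}\ \sum_{i=1}^r\mathfrak R_{k_i}\big(\mathcal F^{k_i}(x_{1:k_1+\dots+k_{i-1}})\big).\tag{2}$$

We compare $\mathcal V_T$, $\mathrm{FTL}_T$ and $\mathrm{Loc}_T$ through pairs of decisions. An *excess loss* under a distribution $p$ on $\mathcal X$ is a function $g=\ell(f,\cdot)-\ell(f^*,\cdot)$, where $f^*$ is a leader of the mean of $p$ and $f$ is arbitrary. A triple $(b,P,\Delta)$ with $b,P>0$ is a *contest* if some $p$ and some excess loss satisfy

$$p(|g|\ge b)\ge P,\qquad \mathbb E_p\,g\le\Delta .$$

Its *stake* is $K=b^2P/\Delta\in(0,\infty]$. Taking suprema over all contests, with $\sup\emptyset=0$, define for real $T\ge1$

$$M^{\rm val}_T=\sup\min\{K,\,b\sqrt{PT}\},\qquad M^{\rm ftl}_T=\sup\min\{K,\,bPT\},\qquad M^{\rm loc}_T=\sup\min\{K,\,bT\}.$$

Informally, the two decisions differ by $b$ in about $PT$ rounds. An optimal learner pays for the random fluctuation of these rounds, the leader pays in each of them, and the localized bound charges for every round. Since $P\le\sqrt P\le1$,

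$$M^{\rm ftl}_T\le M^{\rm val}_{T^2}\le M^{\rm loc}_T.\tag{3}$$

The next three statements are tools, and we claim no novelty for them. The first is a two-point lower bound in the manner of [1, 10]. The second is a form of the passage from Bernstein conditions to worst-case regret studied by van Erven et al. [5].

**Lemma 1.** *In any game, let $N\ge1$ be an integer and $W=144(1+\mathcal V_N)$. Every excess loss satisfies $\mathbb Eg^2\le\max\{W\,\mathbb Eg,\ W^2/N\}$.*

**Lemma 2.** *Suppose the game has rank $d$ and every excess loss satisfies $\mathbb Eg^2\le A\,\mathbb Eg+B$, where $A\ge2$. Then*
$$\mathcal V_T\le CdA\log(2+\sqrt T/A)+TB/A .$$

**Corollary 3.** *In any game, $M^{\rm val}_T\le144(1+\mathcal V_T)$. In rank $d$, $\mathcal V_T\le Cd\log^2(2T)\,(1+M^{\rm val}_T)$.*

## 3 Follow the Leader

Our first result assumes only finite rank.

**Theorem 4.** *In every game of rank $d$, with $W=144(1+\mathcal V_{T^2})$,*
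$$\mathrm{FTL}_T\le W+4dW\log\Big(1+\frac{4dT^2}{W^2}\Big).$$
*In particular, $\mathrm{FTL}_T\le Cd\log(2T)\,(1+\mathcal V_{T^2})$.*

The proof applies Lemma 1 to the empirical distribution of the past. This shows that two consecutive leaders nearly agree on the past, and the determinant argument of [7] transfers the agreement to the next outcome. The small value of the longer game thus takes the place of a curvature assumption.

**Remark.** The factor $d$ is necessary, even when leaders are unique. Take $\mathcal F=\{0,\dots,d\}$ and $\mathcal X=\{1,\dots,d\}$, with $\ell(0,x)=0$ and $\ell(i,x)=\mathbf 1\{x=i\}-i/(dT^2)$ for $i\geq 1$. Always playing $0$ shows that $\mathcal V_{T^2}\le1$. On the sequence $d,d-1,\dots$, the leader equals the next outcome from the second round on. Hence $\mathrm{FTL}_T\ge\min\{d,T\}-2$.

The regret of the leader can also be computed game by game.

**Theorem 5.** *In every game of rank $d$,*
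$$\mathrm{FTL}_T\le Cd\log^3(2T)\,(1+M^{\rm ftl}_T).$$
*In every game with convex $\mathcal X$,*
$$\mathrm{FTL}_T\ge M^{\rm ftl}_T/48-1 .$$

The lower bound extends the folklore alternating sequence for two experts. The upper bound uses the binning argument of Russo and Van Roy [13].

**Corollary 6.** *Let the game have finite rank. Then $\mathrm{FTL}_T$ is polylogarithmic in $T$ if and only if $\mathcal V_T$ is. If $\mathcal X$ is also convex, then*
$$\mathrm{FTL}_T=o(T)\iff\mathcal V_T=o(\sqrt T),$$
*and for all integers $1\le m\le T$,*
$$\mathcal V_T\le Cd\log^2(2T)\,(1+\mathrm{FTL}_m)+2T/m.\tag{4}$$

Approximate rank suffices for the upper bound. It therefore extends to smooth parametric losses, convex or not.

**Corollary 7.** *Let $\mathcal F=[-1,1]^k$. Suppose $\ell$ is infinitely differentiable in $f$, and each partial derivative is bounded on $\mathcal F\times\mathcal X$. Then $\mathrm{FTL}_T\le T^{o(1)}(1+\mathcal V_{T^2})$.*

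## 4 The Possible Rates

Define the growth exponents

$$\alpha=\limsup_{T\to\infty}\frac{\log(1+\mathcal V_T)}{\log T},\qquad\phi=\limsup_{T\to\infty}\frac{\log(1+\mathrm{FTL}_T)}{\log T}.$$

**Theorem 8.** *A pair $(\alpha,\phi)$ arises from a game of finite rank with convex $\mathcal X$ if and only if*
$$0\le\alpha\le\frac12\qquad\text{and}\qquad\frac{\alpha}{1-\alpha}\le\phi\le2\alpha .$$
*Each such pair arises in rank at most two, with both upper limits being limits.*

For instance, when the value is $T^{1/3}$, the exponent of the leader can be any number in $[1/2,2/3]$ and no other. FTL has the optimal exponent exactly when $\alpha=0$.

### Example: Quadratic Losses on an Interval

Fix $\nu>0$ and $0\le\kappa\le\nu$. Put $q=1+(1+\kappa)/\nu$ and $r=2+1/\kappa$, so that $1<q\le r$. Let $\mathcal F=[-1,1]$ and

$$\ell(f,(y,z))=\tfrac12(yf+zf^2),\qquad\mathcal X=\{(y,z):\ |y|\le1,\ \ y_+^{\,r}+y_-^{\,q}\le z\le1\}.$$

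When $\kappa=0$, the term $y_+^r$ is omitted. In this game Nature must supply curvature in order to use a slope, and negative slopes require more of it than positive ones.

**Lemma 9.** *In this game, $M^{\rm val}_T=\Theta(T^{1/(2+\kappa+\nu)})$ and $M^{\rm ftl}_T=\Theta(T^{1/(1+\nu)})$.*

The symmetric case $\kappa=\nu$ gives $\phi=2\alpha$. The case $\kappa=0$, in which decisions differ rarely but by a constant, gives $\phi=\alpha/(1-\alpha)$.

## 5 Localized Complexities

We now allow blocks of any length. Write $\|f-f'\|=\sup_x|\ell(f,x)-\ell(f',x)|$. Let $D$ be the diameter of the set of all leaders of points of $\mathcal X$. For convex $\mathcal X$, the case $D=0$ is trivial, since playing any one leader then has zero regret.

**Theorem 10.** *In every game of rank $d$ with convex $\mathcal X$,*
$$\mathrm{Loc}_T\ \ge\ \frac{cD}{d\log^3(2T)}\ \inf_{1\le m\le T}\sqrt{\frac Tm}\,\big(1+\mathcal V_{\lfloor m^2\rfloor}\big).$$
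*Consequently, if $\mathcal V_T=T^{\alpha+o(1)}$ with $\alpha>0$, then $\mathrm{Loc}_T\ge T^{\min\{2\alpha,1/2\}-o(1)}$.*

Thus (2) is polynomially loose in *every* such game with $0<\alpha<1/2$. For $\alpha\ge1/4$ it certifies no exponent below $1/2$. The theorem concerns the guarantee (2). It does not assert that every algorithm run on these blocks suffers that much regret.

### Example: Adaptive Blocks

In [12, Section 5], block lengths are chosen from the data in order to exploit benign sequences. This freedom can also change the worst-case exponent, although it does not always do so.

**Proposition 11.** *For each $0<\alpha<1/2$ there are two games of rank at most two with convex $\mathcal X$, both satisfying*
$$\mathcal V_T=T^{\alpha+o(1)},\qquad\mathrm{Loc}_T=T^{\min\{2\alpha,1/2\}+o(1)},$$
*with the following properties.*

1. *In the first, there is a sequence on which the sum in (2) is at least $cT^{\min\{2\alpha,1/2\}}$ for every partition, even one chosen in hindsight.*
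2. *In the second, a rule that picks each block length from the past makes the sum $O(T^\alpha\log^3T)$ on every sequence.*

In particular, the exponent in Theorem 10 cannot be improved.

## A PROOFS

We begin with three facts that are used repeatedly.

**Coordinates.** In rank $d$, the functions $\ell(f,\cdot)$ also span a space of dimension $d$. Take an Auerbach basis of this space in the supremum norm. It gives $\ell(f,x)=\langle\theta_f,z_x\rangle$ with $\theta_f,z_x\in[-1,1]^d$ and $\|\theta_f-\theta_{f'}\|_\infty\le\|f-f'\|$.

**Lemma 12.** *In rank $d$, for every $x_{1:T}$ and $\tau>0$ there are $\lambda_t\ge0$ with $\sum_t\lambda_t\le d\log(1+4dT/\tau)$ such that every difference $g=\ell(f,\cdot)-\ell(f',\cdot)$ satisfies*
$$g(x_t)^2\le\lambda_t\Big(\tau+\sum_{s\le t}g(x_s)^2\Big).$$

*Proof.* Let $\Sigma_t=\frac{\tau}{4d}I+\sum_{s\le t}z_{x_s}z_{x_s}^\top$ and $\lambda_t=z_{x_t}^\top\Sigma_t^{-1}z_{x_t}$. The displayed inequality is Cauchy–Schwarz together with $\|\theta_f-\theta_{f'}\|_2^2\le4d$. Moreover,
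$$\lambda_t=1-\frac{\det\Sigma_{t-1}}{\det\Sigma_t}\le\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}} .$$
Sum over $t$ and use $\det\Sigma_T\le(\operatorname{tr}\Sigma_T/d)^d\le(\tau/(4d)+T)^d$. ∎

**Two points from a contest.** Suppose $\mathcal X$ is convex and $(p,f^*,f)$ witnesses a contest $(b,P,\Delta)$. One of the events $\{g\ge b\}$ and $\{g\le-b\}$ has probability at least $P/2$. Let $x$ be the conditional mean of $p$ on that event, and let $u$ be the mean of $p$. Then $u,x\in\mathcal X$, the decision $f^*$ is a leader of $u$, and

$$g(u)\le\Delta,\qquad|g(x)|\ge b,\qquad u-ax\in(1-a)\mathcal X\quad\text{for all }a\le P/2.\tag{5}$$

### Proof of Lemma 1

Put $\sigma^2=\mathbb Eg^2\le4$ and $\Delta=\mathbb Eg\ge0$. We may assume $\sigma>0$. We must show that $w=\min\{\sigma^2/\Delta,\sigma\sqrt N\}$ is at most $W$, so assume $w\ge144$. Then $\Delta\le\sigma^2/w$, and $g$ has variance $v\ge\sigma^2/2$.

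Let $n=\lceil(w/12\sigma)^2\rceil\le N$, so that $w^2/144\le n\sigma^2\le w^2/144+4$. Draw $x_{1:n}$ independently from $p$ and put $S=\sum_i(g(x_i)-\Delta)$. Since $nv\ge16$,
$$\mathbb ES^4\le3(nv)^2+16nv\le4(nv)^2 .$$
Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{nv}/2\ge w/36$.

Use this sequence in (1), and bound $H(L_n)$ by $\min\{L_n(f),L_n(f^*)\}$. By monotonicity of the right side of (1),
$$\mathcal V_N\ge\mathbb E(-S-n\Delta)_+\ge\tfrac12\mathbb E|S|-n\Delta\ge\frac w{72}-\frac w{144}-\frac4w\ge\frac w{144}-1.\qquad∎$$

### Proof of Lemma 2

Fix a random sequence in (1), and let $f_t^*$ be a leader of $\mathbb E_{t-1}x_t$. Put
$$g_t^f=\ell(f,x_t)-\ell(f_t^*,x_t),\qquad S_f=\sum_t(\mathbb E_{t-1}g_t^f-g_t^f),\qquad Q_f=\sum_t\mathbb E_{t-1}(g_t^f)^2 .$$
The expectation in (1) equals $\mathbb E\sup_f\sum_t(-g_t^f)$. By hypothesis, this is at most $\mathbb E\sup_f(S_f-Q_f/A)+TB/A$.

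Let $\varepsilon=\min\{1,A/\sqrt T\}$. Take an $\varepsilon$-net $\mathcal N\subseteq\mathcal F$ for $\|\cdot\|$ with at most $(3/\varepsilon)^d$ points, and let $f'$ be a net point nearest to $f$. Then $Q_{f'}\le2Q_f+2T\varepsilon^2$, so
$$-Q_f/A\le-Q_{f'}/(2A)+A .$$
In coordinates,
$$\mathbb E\sup_f(S_f-S_{f'})\le\varepsilon\,\mathbb E\Big\|\sum_t(z_{x_t}-\mathbb E_{t-1}z_{x_t})\Big\|_1\le\varepsilon d\sqrt T\le dA .$$

Let $\eta=1/(2A)\le1/4$. The increments of $S_{f'}$ are bounded by $4$, and $e^y\le1+y+y^2$ for $|y|\le1$. Hence $\mathbb E\exp(\eta S_{f'}-\eta^2Q_{f'})\le1$ for each net point, and
$$\mathbb E\max_{f'\in\mathcal N}(S_{f'}-\eta Q_{f'})\le2A\log|\mathcal N| .$$
Altogether, $\mathcal V_T\le2dA\log(3/\varepsilon)+(d+1)A+TB/A$. ∎

### Proof of Corollary 3

The first claim follows from Lemma 1, because $b^2P\le\mathbb Eg^2$.

For the second, fix an excess loss with mean $\Delta$ and put $P(b)=p(|g|\ge b)$. Whenever $P(b)>0$, the triple $(b,P(b),\Delta)$ is a contest. For every $m\ge1$,

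$$\mathbb Eg^2\le\frac1m+\int_{m^{-1/2}}^2 2bP(b)\,db.\tag{6}$$

With $M=1+M^{\rm val}_T$ we have $b^2P(b)\le M\Delta+M^2/T$. Taking $m=T$ in (6) gives
$$\mathbb Eg^2\le1/T+\log(4T)\,(M\Delta+M^2/T).$$
Apply Lemma 2 with $A=2M\log(4T)$ and $B=(1+M^2\log(4T))/T$, for which $TB/A\le M$. ∎

### Proof of Theorem 4

Let $f_t$ be the leaders played, and let $f_{T+1}$ be a leader of $L_T$. By telescoping, regret equals $\sum_t\delta_t$, where
$$\delta_t=L_t(f_t)-H(L_t)\ge0 .$$
Put
$$g_t=\ell(f_{t+1},\cdot)-\ell(f_t,\cdot),\qquad c_t=\sum_{s<t}g_t(x_s),\qquad\beta_t=-g_t(x_t).$$
Then $c_t\ge0$ and $\delta_t=\beta_t-c_t$. Therefore

$$0\le c_t\le\beta_t\le2,\qquad\delta_t\le\beta_t.\tag{7}$$

For $t\ge2$, the function $g_t$ is an excess loss under the empirical distribution of $x_{1:t-1}$. Lemma 1 with $N=T^2$ gives
$$\sum_{s\le t}g_t(x_s)^2\le Wc_t+\frac{W^2}{T}+\beta_t^2\le2W\beta_t+\frac{W^2}T .$$
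This bound is also true for $t=1$. Lemma 12 with $\tau=W^2/T$ now yields
$$\beta_t^2\le2\lambda_tW(\beta_t+W/T).$$
So in each round, either $\beta_t\le W/T$ or $\beta_t\le4W\lambda_t$. Summing proves the first bound. The second follows from it when $d\le T$, and from $\mathrm{FTL}_T\le2T$ otherwise. ∎

### Proof of Theorem 5

**Upper bound.** Keep the notation of (7), and assume $d\le T$ as before. Rounds with $\beta_t\le1/T$ contribute at most $1$ in total. Fix $\beta\in\{2,1,\frac12,\dots\}$ with $\beta\ge1/T$, and consider the rounds with $\beta/2<\beta_t\le\beta$.

For such a round, let $N(b)$ be the number of $s<t$ with $|g_t(x_s)|\ge b$. If $N(b)>0$, then $\big(b,\frac{N(b)}{t-1},\frac{c_t}{t-1}\big)$ is a contest. Hence $\min\{b^2N(b)/c_t,\ bN(b)\}\le M^{\rm ftl}_T$. Since $c_t\le\beta$, this gives $b^2N(b)\le\beta M^{\rm ftl}_T$ for all $b\le\beta$. Using $N(b)\le T$ for $b\le\beta/\sqrt T$, we obtain

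$$\sum_{s<t}\min\{g_t(x_s)^2,\beta^2\}=\int_0^\beta2bN(b)\,db\le\beta^2+\beta M^{\rm ftl}_T\log T.\tag{8}$$

Distribute these rounds into bins in chronological order. Round $t$ goes into the first bin $I$ with $\sum_{s\in I}g_t(x_s)^2\le\beta^2$, and opens a new bin if there is none. Each bin that rejects $t$ contributes at least $\beta^2$ to the left side of (8). Thus at most $2+M^{\rm ftl}_T(\log T)/\beta$ bins are opened.

Apply Lemma 12 to the subsequence in one bin, with $\tau=\beta^2$. Each member satisfies $\beta_t^2\le\lambda_t(2\beta^2+\beta_t^2)$, so $\lambda_t\ge1/9$. A bin therefore has at most $9d\log(1+4dT^3)$ members. The rounds at this value of $\beta$ contribute at most
$$9d\log(1+4dT^3)\,(2\beta+M^{\rm ftl}_T\log T).$$
Summing over the $O(\log 2T)$ values of $\beta$ proves the claim.

**Lower bound.** Fix a contest and take $u,x$ from (5). Let $j=\lceil2/P\rceil$, so that $2\le j\le3/P$. By (5), there are $y,y'\in\mathcal X$ with
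$$ju-x=(j-1)y,\qquad(j+\tfrac12)u-\tfrac12x=jy' .$$
Nature plays $y'$ for $j$ rounds. It then repeats a cycle consisting of $x$ followed by $j-1$ copies of $y$.

The outcome $x$ appears in the rounds $t=ij+1$, $i\ge1$. In such a round, with $a=t-\frac12$,
$$L_{t-1}=au-\tfrac12x,\qquad L_t=au+\tfrac12x .$$
Any leader $f_t$ of $L_{t-1}$ satisfies $L_t(f_t)=2au(f_t)-H(L_{t-1})$, and $u(f_t)\ge H(u)$. Hence
$$\delta_t\ge2aH(u)-H(L_{t-1})-H(L_t).$$
Bound one of the last two minima by evaluating at $f$ and the other by evaluating at $f^*$. The better of the two assignments gives
$$\delta_t\ge|g(x)|/2-a\,g(u)\ge b/2-t\Delta .$$

Let $t_0=\min\{T,b/(4\Delta)\}$. At least $t_0/j-2$ of these rounds satisfy $t\le t_0$, and each has $\delta_t\ge b/4$. All other $\delta_t$ are nonnegative. So regret is at least
$$\frac b4\Big(\frac{Pt_0}3-2\Big)\ge\frac1{48}\min\{K,bPT\}-1.\qquad∎$$

### Proof of Corollary 6

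The first claim follows from Theorem 4 and $\mathcal V_T\le\mathrm{FTL}_T$. If $\mathcal V_T=o(\sqrt T)$, then $W=o(T)$ in Theorem 4, and its first bound is $o(T)$.

Now let $\mathcal X$ be convex and put $M=1+M^{\rm ftl}_m$. By Theorem 5, $M\le49(1+\mathrm{FTL}_m)$. In the notation of (6), we have $bP(b)\le M\Delta/b+M^{\rm ftl}_m/m$. Every excess loss therefore satisfies
$$\mathbb Eg^2\le M\log(4m)\,\mathbb Eg+B,\qquad B=4M/m .$$
Lemma 2 with $A=2M\log(4m)$ gives (4).

For fixed $m$ and large $T$, we may instead take $A=\sqrt{BT}$. This gives
$$\limsup_{T\to\infty}\mathcal V_T/\sqrt T\le Cd\sqrt B\,\log(2+B^{-1/2}).$$
If $\mathrm{FTL}_m=o(m)$, then $B\to0$ as $m\to\infty$, and so $\mathcal V_T=o(\sqrt T)$. ∎

### Proof of Corollary 7

Fix an integer $n\ge1$ and let $T\ge8$. Split $\mathcal F$ into cubes whose side is a small multiple of $T^{-2/n}$. On each cube, replace $\ell(\cdot,x)$ by a Taylor polynomial of degree $n-1$. This gives a loss $\ell'$ within $T^{-2}$ of $\ell$, of rank $d=O(T^{2k/n})$.

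The upper bound of Theorem 5 used rank only to bound the size of a bin. Let $g_t'=\ell'(f_{t+1},\cdot)-\ell'(f_t,\cdot)$. Since $\beta\ge1/T$, each member $t$ of a bin has $|g_t'(x_t)|\ge\beta/4$. The sum of $g'_t(x_s)^2$ over earlier members is at most $4\beta^2$. Lemma 12, applied to $\ell'/2$ with $\tau=\beta^2/4$, gives $\lambda_t\ge1/81$. Bins thus have size $O(d\log T)$, and
$$\mathrm{FTL}_T=O(T^{2k/n}\log^3T)\,(1+M^{\rm ftl}_T).$$
By (3) and Corollary 3, $M^{\rm ftl}_T\le144(1+\mathcal V_{T^2})$. Since $n$ is arbitrary, the claim follows. ∎

### Proof of Theorem 8

Corollary 3 and $M^{\rm val}_T\le2\sqrt T$ give $\alpha\le1/2$. Theorem 4 gives $\phi\le2\alpha$. Taking $m=\lfloor T^{1/(1+\phi)}\rfloor$ in (4) gives $\alpha\le\phi/(1+\phi)$, which is the remaining inequality.

Conversely, a game with one decision realizes $(0,0)$. The loss $fx$ on $[-1,1]^2$ has the contest $(2,1,0)$ and realizes $(1/2,1)$. For any other pair in the region, put
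$$\nu=\frac1\phi-1>0,\qquad\kappa=\frac1\alpha-\frac1\phi-1 .$$
The inequalities $\alpha/(1-\alpha)\le\phi\le2\alpha$ say exactly that $0\le\kappa\le\nu$. Apply Lemma 9, Corollary 3 and Theorem 5. ∎

### Proof of Lemma 9

**Lower bounds.** For $w\ge1$, put $\eta=w^{-\kappa}$ and $a=w^{-\nu}\le\eta$. Let $p$ give mass $a/(a+\eta)$ to $(\eta,\eta^r)$, or to $(1,0)$ if $\kappa=0$. Give the remaining mass to $(-a,a^q)$. Then $\mathbb Ey=0$ and $\mathbb Ez\le2a\eta/w$.

The pair $f^*=0$, $f=1$ witnesses the contest $(\eta/2,\ a/(2\eta),\ a\eta/w)$. For this contest,
$$K=w/8,\qquad bP=w^{-\nu}/4,\qquad b^2P=w^{-\kappa-\nu}/8 .$$
Take $w=T^{1/(2+\kappa+\nu)}$ for $M^{\rm val}_T$, and $w=T^{1/(1+\nu)}$ for $M^{\rm ftl}_T$.

**Upper bounds.** We show that every contest with $K\ge w\ge42$ satisfies

$$b\le Cw^{-\kappa},\qquad bP\le Cw^{-\nu}.\tag{9}$$

This suffices. Taking $w=\min\{K,b\sqrt{PT}\}$ in (9) gives $w^{2+\kappa+\nu}\le CT$. Taking $w=\min\{K,bPT\}$ gives $w^{1+\nu}\le CT$.

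Let $\bar y,\bar z$ be the means under $p$, and put $\mu=|\bar y|+\bar z$ and $\delta=|f-f^*|\le2$. The derivative of the expected loss at $f^*$ has absolute value at least $(|\bar y|-2\bar z)_+/2$. Since $f^*$ is optimal,
$$\Delta\ge\tfrac12\delta(|\bar y|-2\bar z)_++\tfrac12\delta^2\bar z\ge\tfrac14\delta^2\max\{|\bar y|,2\bar z\}\ge\delta^2\mu/6 .$$

Put $\eta=2b/(3\delta)$, so that $b\le3\eta$. Since $|g|\le\delta(|y|+2z)/2$, the event $|g|\ge b$ forces $\max\{|y|,z\}\ge\eta$. In particular $\eta\le1$. The assumption $K\ge w$ now gives

$$\mu\le14\eta^2P/w\le1.\tag{10}$$

By Markov's inequality, $p(z\ge\eta)\le\mu/\eta\le P/3$. Hence $p(|y|\ge\eta)\ge2P/3$.

If $\kappa>0$, then $|y|^r\le z$, so $\eta^rP\le3\mu/2$. With (10), this gives $\eta\le Cw^{-\kappa}$. The same bound is trivial when $\kappa=0$. This proves the first half of (9).

Jensen's inequality gives $\mathbb Ey_-\le\mu^{1/q}$. Thus $\mathbb E|y|=\bar y+2\mathbb Ey_-\le3\mu^{1/q}$, and $\eta P\le5\mu^{1/q}$. With (10),
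$$(\eta P)^{q-1}\le C\eta/w\le Cw^{-1-\kappa}.$$
Since $q-1=(1+\kappa)/\nu$, this proves the second half of (9). ∎

### Proof of Theorem 10

For $u\in\mathcal X$ and $h\ge0$, let $\mathcal G(u,h)$ be the set of all leaders of $u+hx$, over $x\in\mathcal X$. These sets increase with $h$: for $h'<h$, the function $u+h'x$ is a positive multiple of $u+hx'$ for some $x'$ on the segment $[u,x]$. Put $\rho(h)=\sup_u\operatorname{diam}\mathcal G(u,h)$. We use the following consequence.

(∗) If $Y\in w\mathcal X$ with $w>0$, $x\in\mathcal X$ and $0\le a\le hw$, then any leader of $Y$ is within $\rho(h)$ of any leader of $Y+ax$.

**Step 1: From blocks to $\rho$.** A constant tree and Khintchine's inequality give $\mathfrak R_k(\mathcal G)\ge\sqrt{k/2}\,\operatorname{diam}\mathcal G$ for every class $\mathcal G$.

Fix a partition attaining (2). For some power of two $k\le T$, the blocks with lengths in $[k,2k)$ cover at least $T/\log_2(2T)$ rounds. Let Nature play a constant $u$. The localized class of each such block contains $\mathcal G(u,k/T)$. This also holds for the first block, whose class consists of all leaders. Each of these lengths satisfies $\sqrt{k_i/2}\ge k_i/(2\sqrt k)$. Summing, taking the supremum over $u$, and writing $m=T/k$, we get

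$$\mathrm{Loc}_T\ge\frac{\sqrt{T/m}}{2\log_2(2T)}\cdot m\rho(1/m).\tag{11}$$

**Step 2: From $\rho$ to the diameter.** For $u,u'\in\mathcal X$, pass from each of them to $u+u'$ in $\lceil m\rceil$ equal steps. By (∗), their leaders are within $2\lceil m\rceil\rho(1/m)$ of each other. Hence

$$m\rho(1/m)\ge D/4.\tag{12}$$

**Step 3: From $\rho$ to contests.** Fix a contest and take $u,x$ from (5). We may assume $\Delta>0$, since increasing $\Delta$ preserves a contest and we can pass to the limit. Put $a=2\Delta/b$. If $a>P/2$, then $K<4b\le8$.

Otherwise, let $u'=u-a\operatorname{sign}(g(x))\,x$, and let $f'$ be a leader of $u'$. Then
$$\frac{ab}2=ab-\Delta\le u'(f^*)-u'(f)\le u'(f^*)-u'(f')\le a\|f^*-f'\| ,$$
where the last step uses $u(f^*)\le u(f')$.

By (5), every point of the segment $[u,u']$ lies in $w\mathcal X$ for some $w\ge1/2$. Cut the segment into $\lceil2am\rceil$ equal pieces and apply (∗) to each. This gives
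$$b/2\le\|f^*-f'\|\le(1+4m\Delta/b)\,\rho(1/m).$$
Therefore $m\rho(1/m)\ge\min\{bm/4,\ b^2/(16\Delta)\}\ge\min\{K,bm\}/16$.

The two cases show that $M^{\rm loc}_m\le8+16m\rho(1/m)$. With (12) and $D\le2$, we obtain
$$m\rho(1/m)\ge\frac D{68}\,(1+M^{\rm loc}_m).$$

**Step 4: From contests to the value.** By (3) and Corollary 3,
$$1+M^{\rm loc}_m\ge\frac{c\,(1+\mathcal V_{\lfloor m^2\rfloor})}{d\log^2(2T)} .$$
Substituting in (11) proves the first claim.

For the second, note that $D>0$. For each $\varepsilon>0$ we have $1+\mathcal V_n\ge c_\varepsilon n^{\alpha-\varepsilon}$ for all $n$. The function $m\mapsto\sqrt{T/m}\,m^{2\alpha-2\varepsilon}$ is a power of $m$, so its minimum on $[1,T]$ is $\min\{\sqrt T,T^{2\alpha-2\varepsilon}\}$. ∎

### Proof of Proposition 11

Let $\theta=1-2\alpha$. Let $\pi:[-1,1]\to[-\frac13,\frac13]$ be nondecreasing and $\theta$-Hölder. On $\mathcal F=\mathcal X=[-1,1]$, define
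$$\ell(f,x)=-\int_0^f\pi(v)\,dv-\pi(f)(x-f).$$
This loss is affine in $x$, so the rank is at most two and $\mathcal X$ is convex. We have
$$\ell(f',x)-\ell(f,x)=\int_f^{f'}(v-x)\,d\pi(v),\qquad\ell(f,u)-\ell(u,u)=\int_u^f(\pi(f)-\pi(v))\,dv .$$
By the second identity, the leaders at mean outcome $u$ are the $f$ with $\pi(f)=\pi(u)$.

Suppose $\pi$ has oscillation $\omega$ on a class $\mathcal G$. The first identity gives $\omega\le\operatorname{diam}\mathcal G\le2\omega$. It also bounds the Rademacher sum, centered at any member of $\mathcal G$, by $\omega(|\sum_s\epsilon_s|+|\sum_s\epsilon_s\mathbf x_s|)$. Hence

$$\omega\sqrt{k/2}\le\mathfrak R_k(\mathcal G)\le4\omega\sqrt k.\tag{13}$$

**The common rates.** In a contest with mean outcome $u$, we have $|\pi(f)-\pi(u)|\ge b/2$. The second identity and the Hölder condition give $\Delta\ge cb^{1+1/\theta}$. Thus
$$M^{\rm val}_T\le C\sup_{b>0}\min\{b^{1-1/\theta},b\sqrt T\}=CT^\alpha .$$

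In both games below, for each large $T$ there are $u\in[0,\frac12]$ and $h=\Theta(T^{-1/2})$ with $\omega=\pi(u+h)-\pi(u)\ge ch^\theta$. Take $p$ on $\{\pm1\}$ with mean $u$, and take $f^*=u$, $f=u+h$. The outcome $-1$ shows that $(\omega,\frac14,h\omega)$ is a contest. So $M^{\rm val}_T\ge cT^\alpha$, and Corollary 3 gives $\mathcal V_T=T^{\alpha+o(1)}$.

After $t$ rounds, $k$ further rounds move the mean outcome by at most $2k/t$. By (13), unit blocks cost $O(\sum_tt^{-\theta})=O(T^{2\alpha})$ in total, and a single block costs $O(\sqrt T)$. Together with Theorem 10, this gives the rate of $\mathrm{Loc}_T$.

**The first game.** Let $\pi(u)=\frac13\operatorname{sign}(u)|u|^\theta$, and let Nature always play $0$. Some continuation over a block of length $k$ moves the mean to $k/T$. By (13), the block costs at least
$$c\sqrt k\,(k/T)^\theta\ge ck\min\{T^{-\theta},T^{-1/2}\}.$$
Summing over any partition proves the first claim.

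**The second game.** For $j\ge1$, put $u_j=1/(j+1)$ and $h_j=2^{-j-2}$. Let $\pi$ vanish on $[-1,0]$, rise linearly by $ch_j^\theta$ across each interval $[u_j,u_j+h_j]$, and stay constant elsewhere. Choose $c$ so that the total rise is at most $1/3$. On an interval of length $h$, the rise is at most
$$c\sum_{h_j\le h}h_j^\theta+ch\sum_{h_j>h}h_j^{\theta-1}\le Ch^\theta ,$$
so $\pi$ is $\theta$-Hölder.

Let $J\ge2$ be the least index with $h_J\le T^{-1/2}$. The function $\pi$ is constant on $[u_J+h_J,u_{J-1}]$. Write this interval as $[v-\gamma,v+\gamma]$, and note that $\gamma\ge1/(4J(J+1))\ge c/\log^2T$. On $[-1,v+\gamma]$, the oscillation of $\pi$ is $O(T^{-\theta/2})$. On $[v-\gamma,1]$, its Lipschitz constant is $O(T^\alpha)$.

Use unit blocks until $t\ge2/\gamma$ rounds have passed. These cost $O(\log^2T)$ in total. From then on, choose each block according to the current mean outcome.

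- If the mean is at least $v$, use a unit block. By (13), it costs $O(T^\alpha/t)$.
- Otherwise, use a block of length $\lfloor\gamma t/2\rfloor$, truncated at the horizon. Every reachable mean is at most $v+\gamma$, so the block costs $O(T^{-\theta/2}\sqrt T)=O(T^\alpha)$.

Each untruncated block of the second kind multiplies $t$ by at least $1+\gamma/4$, so there are $O(\log^3T)$ such blocks. The total is $O(T^\alpha\log^3T)$. ∎
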